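\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Distributed sequential estimation with an exact expected sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{135mm}
\textbf{Abstract}: We construct a fixed-size confidence set for regression coefficients from $M$ machines that do not communicate until all have stopped. For fixed $M$, Wang and Chang showed that the ratio of the expected total sample size to its ideal value tends to one. For bounded random designs, we give a stopping rule under which the two are exactly equal, even when $M$ is proportional to the total sample size. Under normal errors, a small modification has at least the nominal coverage for every width and every $M$, at an expected extra cost that stays bounded over the same range of $M$. When the sample size per machine diverges, however slowly, this cost converges to an explicit constant. In dimensions one and two, and at high confidence levels in any dimension, we prove that no centralized procedure has a smaller local minimax constant.
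\end{minipage}
\end{center}

\section{Introduction}

The number of observations needed for a confidence set of prescribed size depends on unknown parameters, so it must be chosen from the data. Wang and Chang (2018) divide this task among $M$ machines, each of which stops on the basis of its own observations. Their Theorem 1 states that, for fixed $M$ and as the size of the set tends to zero, the coverage tends to its nominal value, and the total sample size and its mean are asymptotic to the ideal sample size. These limits do not guarantee coverage at any given width. Nor do they control the cost of using many machines: a bias of one observation in the local stopping time becomes a bias of $M$ observations in the total.

For one machine, the first-order theory is due to Chow and Robbins (1965), and was extended to regression by Gleser (1965) and Albert (1966). Much more is known for a normal mean. Simons (1968) obtained guaranteed coverage at a bounded expected cost by taking a few observations after stopping. Woodroofe (1977) derived second-order expansions, and Woodroofe (1986) studied second-order optimality. Independent parallel stopping rules were introduced, under the name of replicated piecewise sampling, by Mukhopadhyay and Sen (1993); see also Bose and Mukhopadhyay (1995). As far as we know, the expansions in that literature hold the number of pieces fixed. Wang, Zhang and Chang (2023) extend the first-order distributed theorem to generalized linear models, again for fixed $M$. Recently, Shah and Cameron (2026) showed that when workers estimate different bounded means simultaneously, local stopping can multiply the sample size by a factor of order $\log M$.

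We show that for a common regression parameter, local stopping need cost nothing, even at the level of an additive constant. The main step is a local stopping time whose mean \emph{equals} its unknown target as soon as that target exceeds a constant. There is then no bias to accumulate. This replaces the limit of Wang and Chang by an identity, valid for a number of machines of the largest possible order. Under normal errors, it also yields the guarantee of Simons uniformly in $M$, together with the sharp second-order constant. Our conditions on the design are stronger than those of Wang and Chang; Remark 2 explains why some strengthening is needed.

Section 2 defines the local rule and gives the properties of the combined procedure under a finite error variance. Section 3 treats guaranteed coverage and second-order optimality. Section 4 discusses limitations, and the Appendix contains the proofs.

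\section{Distributed sequential estimation without stopping bias}

Each machine observes independent copies of $(x,y)$, independently of the other machines, where
\[
y=x^\top\beta+\epsilon,\qquad \beta\in R^p .
\]
We write $|\cdot|$ for the Euclidean or Frobenius norm and use the following conditions.
\begin{itemize}
\item[(C1)] The unknown law $P$ of $x$ satisfies $|x|\le1$ and $\Sigma=\E xx^\top\succeq\lambda_0I$, where $\lambda_0>0$ is known.
\item[(C2)] The error $\epsilon$ is independent of $x$. It has a continuous distribution function, mean $0$ and unknown variance $\sigma^2\in(0,\infty)$.
\end{itemize}
Any other known bound on $|x|$ reduces to (C1) by scaling. We seek a set of diameter $2d$ that covers $\beta$ with probability $1-\alpha$.

For $S\succeq0$, put
\[
\Psi(S)=(2\pi)^{-p/2}(\det S)^{1/2}\int_{|u|\le1}e^{-u^\top Su/2}\,du .
\]
If $S\succ0$, then $\Psi(S)=\Pr(\zeta^\top S^{-1}\zeta\le1)$ with $\zeta\sim N(0,I)$. Thus $\Psi$ is continuous and nondecreasing in the matrix order, and it is smooth at positive-definite matrices. Let $q(\Sigma)$ be the $1-\alpha$ quantile of $\zeta^\top\Sigma^{-1}\zeta$. It solves $\Psi(q\Sigma)=1-\alpha$ and is smooth by the implicit function theorem. The ideal total and local sample sizes for a ball of radius $d$ are
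\[
\nu=\frac{q(\Sigma)\sigma^2}{d^2},\qquad m=\frac{\nu}{M}.
\]
The target of Wang and Chang is $a^2\sigma^2\mu/d^2$, where $a^2$ is the $1-\alpha$ quantile of $\chi^2_p$. (We read their $\mu$ as $\lambda_{\max}(\Sigma^{-1})$, as the axis calculation in their Appendix B requires.) Since $q(\Sigma)\le a^2\mu$, our target is never larger than theirs.

\subsection{Stopping rule for a single machine}

The rule is randomized and uses the following estimator.

\begin{lemma}\label{L1}
Let $g$ be a real, compactly supported $C^\infty$ function on a Euclidean space. Let $Z_1,Z_2,\ldots$ be i.i.d.\ in the closed unit ball, with unknown mean $\theta$. There are a constant $C_g$ and a data-independent random integer $K\ge0$, whose law depends only on $g$ and has all moments, with the following property. For each $n\ge3$, some randomized statistic $\hat g_n$ of $Z_1,\ldots,Z_{n+K}$ satisfies
\[
\E\hat g_n=g(\theta)\qquad\text{and, surely,}\qquad|\hat g_n-g(\bar Z_n)|\le C_g/n .
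\]
\end{lemma}
Unbiased estimation within a prescribed range is the subject of Keane and O'Brien (1994) and Jacob and Thiery (2015). For Bernoulli data, Koskela et al.\ (2025) achieve it with a data-independent sample size. Our proof combines the Poisson estimator (see Beskos et al., 2006) with Fourier inversion and symmetrization.

\medskip\noindent\textbf{Blocks.}
Choose $g$ positive on the closed unit ball of symmetric matrices and equal to $q$ near the compact set $\{\Sigma\succeq\lambda_0I,\ \mathrm{tr}\,\Sigma\le1\}$. Lemma \ref{L1} with $Z=xx^\top$ gives an unbiased estimator $\hat q_n$ of $q(\Sigma)$. Fix $n_0\ge\max(3,2p)$ so large that, for all $n\ge n_0$, $\hat q_n$ lies between two positive constants.

A \emph{block of order $n$} consists of $n+K$ fresh observations, with a fresh $K$. Its mean length $k(n)=n+\E K$ is known; put $k_0=k(n_0)$. Its \emph{output} is
\[
W=\frac{\hat\sigma_n^2\,\hat q_n}{Md^2},
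\]
where $\hat\sigma_n^2$ is the residual sum of squares of its first $n$ observations, divided by $n$ minus the rank of their design. Given the covariates, $\hat\sigma^2_n$ is unbiased. Hence $W\ge0$ and $\E W=m$.

\medskip\noindent\textbf{Trials.}
A \emph{trial} consists of two blocks of order $n_0$, with outputs $W'$ and $W''$. It produces
\[
w_0=(1+W')^{-2/3},\qquad B=w_0W'',
\]
and it \emph{succeeds} if $B\ge2L$, for a constant $L$ given below. Let $\pi_0$ be the probability of success.

Fix a compactly supported $C^\infty$ function $\phi$, positive on $[-1,1]$, such that $u\phi(u)\le1$ on $[0,1]$ and $u\phi(u)=1$ on $[1/2,1]$. Apply Lemma \ref{L1}, with a fixed large $n$, to the success indicators of fresh trials. This gives an unbiased estimator $\hat\phi$ of $\phi(\pi_0)$ with values in a known interval $[0,\bar\phi]$. The mean number $t_0$ of observations that it uses is also known. Neither $\bar\phi$ nor $t_0$ depends on $L$. For a constant \emph{offset} $b\ge0$, put
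\[
L=t_0+(5k_0+b)\bar\phi .
\]

\medskip\noindent\textbf{The rule.}
Write $\langle z\rangle=\lfloor z+\xi\rfloor$, with $\xi$ a fresh uniform variable on $(0,1)$, so that $\E\langle z\rangle=z$.
\begin{enumerate}
\item Run a trial to obtain $w_0$ and $B$. Put $n=n_0+\lfloor B/6\rfloor$ and $k=k(n)$.
\item Take a block of order $n$, with output $W_0$. Put
\[
J=1+\lfloor(1-n^{-1/4})W_0/k\rfloor,\qquad w=(1-w_0)/J .
\]
\item Take blocks of order $n$ one at a time, with outputs $W_1,W_2,\ldots$. Let $\tau$ be the smaller of $J-1$ and the first $l\ge1$ with $wW_l<k$. End this step after block $\tau+1$, and put
\[
A=w(W_1+\cdots+W_\tau)+(J-\tau)wW_{\tau+1}.
\]
\item If $B\ge2L$, compute $\hat\phi$ from fresh trials and put $H=t_0+(5k_0+b)\hat\phi$. Otherwise put $H=0$.
\item Take $\langle Q\rangle$ further observations, where $Q=B+A+3k_0-(\tau+2)k-H$.
\end{enumerate}
Let $N$ be the total number of observations taken.

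The sum $B+A$ acts as a budget with mean $m$. If a block fails to pay for its own mean length, all remaining weight is put on one last block. This prevents an overdraft, and so avoids the truncation that biases ordinary multistage rules. Step 4 refunds the fixed overhead. Aiming slightly below the target and finishing with one batch follows Hall (1981).

\begin{lemma}\label{L2}
Under {\rm(C1)} and {\rm(C2)}, we have $Q\ge0$ and
\begin{equation}\label{mean}
\bar m:=\E N+b=m+(5k_0+b)\{1-\pi_0\phi(\pi_0)\}.
\end{equation}
Thus $m\le\bar m\le m+5k_0+b$. Moreover, $\bar m=m$ whenever $m\ge m_0$, where $m_0$ depends only on the tuning choices and the laws of $x$ and $\epsilon/\sigma$. For normal errors, one $m_0$ serves for all $P$ satisfying {\rm(C1)}.
\end{lemma}
Both lemmas are proved in Appendix A.

\subsection{Combining the local procedures}

Machine $j$ runs this rule and stops at $N_j$. It then transmits $V_j=\sum_{i\le N_j}x_{ji}x_{ji}^\top$ and $\sum_{i\le N_j}x_{ji}y_{ji}$. Put $N^*=\sum_jN_j$, $V=\sum_jV_j$, and
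\[
\hat\beta=V^{+}\sum_{j=1}^M\sum_{i\le N_j}x_{ji}y_{ji},\qquad
R_{N^*}=\{z\in R^p:|z-\hat\beta|\le d\},
\]
where $V^+$ is the Moore--Penrose inverse.

\begin{theorem}\label{T1}
Assume {\rm(C1)} and {\rm(C2)}, and take $b=0$. Then
\begin{itemize}
\item[(1)] $\lim_{d\to0}\sup_{M\le\nu/m_0}\E|N^*/\nu-1|=0$;
\item[(2)] $\lim_{d\to0}\sup_{M\le\nu/m_0}|\Pr(\beta\in R_{N^*})-(1-\alpha)|=0$;
\item[(3)] $\E N^*=\nu$ for every $d$ and every $M\le\nu/m_0$.
\end{itemize}
\end{theorem}
The proof is in Appendix B. The three parts correspond to those of Theorem 1 of Wang and Chang. Part (3) is now an identity, and all three parts allow the expected sample size per machine to remain bounded. The range of $M$ is the best possible up to the constant $m_0$, since $N^*\ge M$ whenever every machine takes an observation.

\begin{remark}\rm
The original rule does not have this property. Take $x\equiv1$, normal errors and equal allocation. That rule stops at the first $n\ge n_0$ with $s_n^2+1/(n\sigma^2)\le n/m$, where $s_n^2$ is a standard normal sample variance. For fixed $m$, the mean of this time is strictly decreasing in $\sigma$. Hence, for all but at most one $\sigma$, $\E N^*-\nu$ is a fixed nonzero multiple of $M$, and $\E N^*/\nu$ does not tend to $1$ as $M\to\infty$.
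\end{remark}

\begin{remark}\rm
Some restriction on the design is unavoidable. Let $p=1$, and mix $P$ with a mass $\delta$ at $x=\delta^{-1/2}$. As $\delta\to0$, the target tends to $\nu\Sigma/(\Sigma+1)$. For any stopping rule, each $\Pr(N>n)$ converges to its value under $P$, so the lower limit of the expected sample size is at least its value under $P$. No rule can therefore have $\E N=\nu+O(1)$ uniformly over unbounded designs.
\end{remark}

\section{Guaranteed coverage and second-order efficiency}

Throughout this section the errors are normal. For a given $\Sigma$, let $F(S)=\Psi\{q(\Sigma)S\}$, and let $F'$ and $F''$ be its derivatives at $S=\Sigma$. Then $F(\Sigma)=1-\alpha$ and $F'[\Sigma]>0$. Define
\[
\psi=\frac{\epsilon^2}{\sigma^2}-1+\nabla\log q(\Sigma)\cdot(xx^\top-\Sigma),\qquad
\Gamma=\psi\Sigma+xx^\top-\Sigma,
\]
and
\begin{equation}\label{kappa}
\kappa(P)=-\frac{\E F''[\Gamma,\Gamma]}{2F'[\Sigma]} .
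\end{equation}
For $p=1$ we have $\Gamma=(\epsilon^2/\sigma^2-1)\Sigma$ and $\kappa=(1+a^2)/2$. This is the single-machine constant that the expansions of Woodroofe (1977) give for a normal mean.

Under (C1), $\kappa(P)$ is a bounded Lipschitz function of the second and fourth moments of $x$. Take the offset $b=\sup_P|\kappa(P)|$, and extend this function to a Lipschitz function of all moment vectors with values in $[-b,b]$. Let $\hat\kappa_j$ be its value at the empirical moments of the $N_j$ covariates on machine $j$. With $\gamma=1/32$ and a constant $c\ge1$, machine $j$ takes one more batch and stops at
\begin{equation}\label{topup}
\tilde N_j=N_j+\big\langle b+(\hat\kappa_j+cN_j^{-\gamma})/M\big\rangle .
\end{equation}
Let $\tilde N=\sum_j\tilde N_j$, and form $V$, $\hat\beta$ and the ball $R_{\tilde N}$ from all these observations.

\begin{theorem}\label{T2}
Fix $r\ge4$ and take $n_0\ge p+120r$. There are constants $c$, $C$ and $m_0$, depending only on $p,\alpha,\lambda_0,r$ and the tuning choices, such that the following hold for all $\beta$, $\sigma$, $d$ and all $P$ satisfying {\rm(C1)}.
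\begin{itemize}
\item[(1)] For every $M\ge1$, $\Pr(\beta\in R_{\tilde N})\ge1-\alpha$.
\item[(2)] For $M\le\nu/m_0$, $\ |\E\tilde N-\nu-\kappa(P)|\le C(M/\nu)^{\gamma}$.
\item[(3)] For $M\le\nu/m_0$, $\ \E\max_j|\tilde N_j-\nu/M|\le CM^{1/r}(\nu/M)^{1/2}$.
\end{itemize}
\end{theorem}
The proof is in Appendix C. Part (2) bounds the expected excess \emph{summed over all machines}, and this excess tends to $\kappa(P)$ whenever $M=o(\nu)$. Part (3) shows that the work is evenly shared. If $M\le\nu^{1-\delta}$ and $r>2/\delta$, even the slowest machine takes $(1+o(1))\nu/M$ observations on average.

\begin{remark}\rm
One may prefer the ellipsoid $\{z:(z-\hat\beta)^\top V(z-\hat\beta)\le d^2\lambda_{\min}(V)\}$ and the target $a^2\sigma^2\mu/d^2$. If the two smallest eigenvalues of $\Sigma$ are separated by a known gap, the proofs of Theorems \ref{T1} and \ref{T2} apply with $\Psi(S)=\Pr\{\chi_p^2\le\lambda_{\min}(S)\}$. The gap supplies the smoothness of $q$ and $F$.
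\end{remark}

\subsection{Comparison with centralized procedures}

Let $f(t)=F(t\Sigma)=\Pr\{\zeta^\top\Sigma^{-1}\zeta\le q(\Sigma)t\}$. We need a condition that rules out a first-order gain from randomizing between very different sample sizes.
\begin{itemize}
\item[(C3)] $f''(1)<0$, and $f(t)<f(1)+f'(1)(t-1)$ for all $t\ge0$ with $t\ne1$.
\end{itemize}
This holds for every $\alpha$ if $p\le2$. In any dimension, it holds for all $\alpha$ below a threshold depending only on $p$ and $\lambda_0$ (Appendix D).

\begin{theorem}\label{T3}
Let $P_0$ satisfy {\rm(C1)} and {\rm(C3)}, with $\Sigma_0\succ\lambda_0I$. Let $\mathcal U$ be a neighbourhood of $(\sigma_0,P_0)$, with the total variation topology on the laws satisfying {\rm(C1)}. For each $d$, consider any possibly randomized sequential procedure that takes $N$ observations and reports a set of diameter at most $2d$. Suppose that its coverage is at least $1-\alpha$ for all $\beta$ and all $(\sigma,P)\in\mathcal U$. Then
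\[
\liminf_{d\to0}\ \sup_{\beta,\ (\sigma,P)\in\mathcal U}(\E N-\nu)\ \ge\ \kappa(P_0).
\]
\end{theorem}
This is a random-design regression counterpart of the optimality theory for a normal mean in Stein and Wald (1947) and Woodroofe (1986). It covers distributed procedures with unlimited communication, since one machine can simulate them. As $\kappa$ is continuous, Theorems \ref{T2} and \ref{T3} match when $\mathcal U$ shrinks. Thus, under (C3) and for any $M=o(\nu)$, communication saves only $o(1)$ observations in total, in the local minimax sense.

\section{Discussion and concluding remarks}

Removing the local stopping bias exactly lets the number of machines grow in proportion to the total sample size. Under normal errors, it also gives guaranteed coverage at the centralized second-order cost.

There are limitations. We assume independent, identically distributed bounded covariates and continuous errors, whereas Wang and Chang assume only convergence of the average design matrix. Theorem \ref{T1}(1) gives uniform convergence in mean in place of almost sure convergence. The constants and the exponent $\gamma$ have not been optimized, and the symmetrization in Lemma \ref{L1} is computationally expensive. The results establish what is attainable, and we make no claim about numerical performance. Adaptive sample selection, variable selection, and the best additive constant when $M$ is proportional to $\nu$ are not treated.

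\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We write $\|\cdot\|_s$ for the $L^s$ norm. Let $\xi_i$ be adapted, centred and identically distributed, each independent of the past, and let $T$ be a stopping time. Besides Wald's identities, we use the inequality
\begin{equation}\label{stopped}
\Big\|\sum_{i\le T}\xi_i\Big\|_s\le C_s\|\xi_1\|_s\,\|T\|_{s/2}^{1/2},\qquad s\ge2
\end{equation}
(Gut, 2009, Section 1.5). For a block with output $W$, put $U=W/m$. Its law does not depend on $\beta$, $d$ or $M$.

\subsection*{A. Properties of the local stopping rule}

\noindent\textbf{Proof of Lemma \ref{L1}.}
For a vector $t\ne0$, put $u=|t|^2$ and $v=(u^2+u)^{1/2}$. Draw $K\sim\mathrm{Poisson}(v)$ and define
\[
\xi_t=e^{v-u}\prod_{l=1}^K\frac{u+\mathrm i\,t\cdot Z_{n+l}}{v}.
\]
Each factor has modulus at most $1$ and $v-u\le1/2$, so $|\xi_t|\le e^{1/2}$. The Poisson generating function gives $\E\xi_t=e^{\mathrm it\cdot\theta}$.

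Write $g(z)=\int e^{\mathrm it\cdot z}\tilde g(t)\,dt$, where $\tilde g$ decreases rapidly. Taylor's formula is
\[
g(\theta)=g(z)+\nabla g(z)\cdot(\theta-z)+(\theta-z)^\top\Theta(z)(\theta-z),
\]
\[
\Theta(z)=-\int_0^1\!\!\int(1-s)\,tt^\top e^{\mathrm i(1-s)t\cdot z}e^{\mathrm ist\cdot\theta}\tilde g(t)\,dt\,ds .
\]
Draw $s$ uniformly on $(0,1)$, and draw $t$ from the density $\varpi(t)\propto(1+|t|^2)|\tilde g(t)|$. Then
\[
\hat\Theta(z)=-\mathrm{Re}\big\{(1-s)\,tt^\top e^{\mathrm i(1-s)t\cdot z}\,\xi_{st}\,\tilde g(t)/\varpi(t)\big\}
\]
is uniformly bounded, is independent of $Z_1,\ldots,Z_n$, and has mean $\Theta(z)$. Its count $K$ is conditionally Poisson with mean at most $|t|^2+1/2$, and so has all moments.

Let $z_1,z_2,z_3$ be the means of three disjoint subsamples of $Z_1,\ldots,Z_n$, each of size $\lfloor n/3\rfloor$. Define $\hat g_n$ as the average, over all ordered choices of the subsamples, of
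\[
g(z_1)+\nabla g(z_1)\cdot(z_2-z_1)+(z_2-z_1)^\top\hat\Theta(z_1)(z_3-z_1).
\]
Conditioning on $z_1$ shows that each term has mean $g(\theta)$. Each term also equals
\[
g(\bar Z_n)+\nabla g(\bar Z_n)\cdot(z_2-\bar Z_n)+O\Big(\sum_{l=1}^3|z_l-\bar Z_n|^2\Big).
\]
On averaging over subsamples, the linear term vanishes and each square contributes at most $1/\lfloor n/3\rfloor$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Lemma \ref{L2}.}
We have $wW_l\ge k$ for $1\le l<\tau$, so $A\ge(\tau-1)k$. Also $3k\le3k_0+B/2$ and $H\le L\,1\{B\ge2L\}\le B/2$. Hence $Q\ge0$.

The sum $B+A$ is a weighted sum of block outputs. The weights are nonnegative and add to $w_0+Jw=1$. Each weight is determined before its block is observed, because the events $\{\tau\ge l\}$ and $\{\tau=l-1\}$ are. By Tonelli's theorem, $\E(B+A)=m$.

For the same reason, Steps 2 and 3 together have mean length $\E\{(\tau+2)k\}$, which is at most $\E A+3\E k<\infty$. Steps 1 and 4 have mean lengths $2k_0$ and $\pi_0t_0$. Adding $\E Q$ gives
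\[
\E N=5k_0+m+\pi_0t_0-\pi_0\{t_0+(5k_0+b)\phi(\pi_0)\},
\]
which is (\ref{mean}).

A residual sum of squares vanishes only if the error vector lies in a proper subspace determined by the design. By (C2), $U',U''>0$ almost surely. Therefore, as $m\to\infty$,
\begin{equation}\label{Binf}
w_0=(1+mU')^{-2/3}\to0,\qquad B=mU''(1+mU')^{-2/3}\to\infty
\end{equation}
in probability. Thus $\pi_0\ge1/2$ for all large $m$, and then $\pi_0\phi(\pi_0)=1$. For normal errors, $U'$ and $U''$ lie between fixed multiples of variables that are conditionally chi-square with between $n_0-p$ and $n_0$ degrees of freedom. The convergence is then uniform in $P$. \hfill$\Box$

\medskip\noindent\textbf{Two bounds on the stopping time.}
Write $N=B+A+D$, and let $n+K_l$ be the length of the block with output $W_l$. Then $D$ is the sum of $\sum_{l=0}^{\tau+1}(K_l-\E K)$, the lengths of Steps 1 and 4, and a bounded term. By (\ref{stopped}) and $\tau\le1+A/k$,
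\begin{equation}\label{D}
\|D\|_s\le C_s(1+\|A/k\|_{s/2})^{1/2},\qquad s\ge2 .
\end{equation}
A block of any order $n\ge n_0$ satisfies $U\le Cn^{-1}\sum_{i\le n}\epsilon_i^2/\sigma^2$. Apply Jensen's inequality to the weights in $B+A$, and then within each block. For every nonnegative increasing convex $\Phi$, this gives
\begin{equation}\label{convex}
\E\Phi\{(B+A)/m\}\le\E\Phi(C\epsilon^2/\sigma^2).
\end{equation}

\subsection*{B. Proof of Theorem \ref{T1}}

Part (3) follows from Lemma \ref{L2}.

For (1), let $\delta(n)=\E|U-1|\le2$ for a block of order $n$. We have $\hat q_n\to q(\Sigma)$ boundedly in probability. Also $\hat\sigma_n^2\to\sigma^2$ in $L^1$, since the residual sum of squares differs from $\sum\epsilon_i^2$ by a nonnegative term with mean at most $p\sigma^2$. Hence $\delta(n)\to0$. By (\ref{Binf}) and (\ref{D}), as $m\to\infty$,
\begin{equation}\label{Lone}
\E|N/m-1|\le2\E w_0+\E\delta(n)+C(1+m)^{1/2}/m\to0 .
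\end{equation}
By (\ref{D}), (\ref{convex}) and the de la Vall\'ee Poussin criterion, the variables $N/m$, $m\ge m_0$, are uniformly integrable. They have mean $1$, so truncation at any $t>0$ gives
\begin{equation}\label{LLN}
\E|N^*/\nu-1|\le tM^{-1/2}+2\E[(N/m)1\{N/m>t\}].
\end{equation}
Any sequence with $\nu=Mm\to\infty$ has a subsequence along which $m\to\infty$ or $M\to\infty$. Use (\ref{Lone}) in the first case and (\ref{LLN}) in the second. This proves (1).

For (2), run the machines one after another on a single i.i.d.\ stream. By the strong Markov property, this does not change the joint law of their records. Then $\hat\beta$ is the least squares estimator from the first $N^*$ terms of the stream. Along any sequence with $d\to0$ and $M\le\nu/m_0$, we have $N^*/\nu\to1$ in probability. The law of large numbers and the random-index central limit theorem of Anscombe (1952) give $\nu^{1/2}(\hat\beta-\beta)\Rightarrow N(0,\sigma^2\Sigma^{-1})$. Since $\nu d^2=q(\Sigma)\sigma^2$, the coverage tends to $1-\alpha$. \hfill$\Box$

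\subsection*{C. Proof of Theorem \ref{T2}}

Here constants do not depend on $\beta,\sigma,P,d,M$ or, unless stated, on $c$.

\begin{lemma}\label{L3}
Under the conditions of Theorem \ref{T2}, for every $m>0$,
\[
\|N-\bar m\|_r\le C\bar m^{1/2},\qquad
\Big\|N-\bar m-\sum_{i\le N}\psi_i\Big\|_2\le C\bar m^{1/2-\gamma}.
\]
\end{lemma}

\noindent\textbf{Proof.}
By (\ref{D}) and (\ref{convex}), $\|N\|_s+\|B+A\|_s\le C_s(1+m)$ for every $s$. Since $\bar m\ge1$, this and (\ref{stopped}) prove the lemma for bounded $m$. We may therefore take $m$ large, so that $\bar m=m$.

In a block of order $n$, the ratios $\hat\sigma_n^2/\sigma^2$ and $\hat q_n/q(\Sigma)$ equal, respectively,
\[
1+\frac1n\sum_{i\le n}\Big(\frac{\epsilon_i^2}{\sigma^2}-1\Big)
\quad\text{and}\quad
1+\frac1n\sum_{i\le n}\nabla\log q(\Sigma)\cdot(x_ix_i^\top-\Sigma),
\]
up to errors that are $O(1/n)$ in every $L^s$. The second statement uses Lemma \ref{L1}. Multiplying, and absorbing the last $K$ observations into the error, we get
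\begin{equation}\label{block}
\|U-1\|_s\le C_sn^{-1/2},\qquad
U-1=\frac1n\sum_{i\in\text{block}}\psi_i+e,\quad \E e=0,\quad\|e\|_2\le\frac Cn .
\end{equation}

\emph{A good event.} Let $\cG_0$ be the event that $U'$ and $U''$ of Step 1 lie in $[m^{-1/30},m^{1/30}]$. Chi-square tail bounds give $\Pr(\cG_0^c)\le Cm^{-(n_0-p)/60}\le Cm^{-2r}$. Put $\eta=n^{-1/4}$. On $\cG_0$,
\[
\max(w_0m,B,k)\le m^{2/5},\qquad n\ge m^{1/4},\qquad m^{-1/10}\le\eta\le m^{-1/16}.
\]
Define $W_1,\ldots,W_J$ as the outputs that would be obtained if Step 3 ran for all $J$ blocks. Put
\[
\cG_1=\cG_0\cap\{|U_0-1|\le\eta/4\},\qquad
\cG=\cG_1\cap\{|U_l-1|\le\eta/4,\ 1\le l\le J\}.
\]
On $\cG_1$ we have $(1-\eta)(1-\eta/4)m\le Jk\le(1-3\eta/4)m+k$. Consequently
\begin{equation}\label{Jn}
(1-2\eta)m\le Jn\le m,\qquad wm/n=1+O(\eta).
\end{equation}
By (\ref{block}), a block violates $|U-1|\le\eta/4$ with conditional probability at most $C_sn^{-s/4}$. A union bound with large $s$ gives $\Pr(\cG^c)\le Cm^{-2r}$. By H\"older's inequality and the crude moment bounds above, $\cG^c$ contributes $O(1)$ to both norms in the lemma.

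On $\cG$, since $w_0m+k\le\eta m/2$,
\[
wW_l\ge(1-w_0)(1-\eta/4)m/J\ge k,\qquad 1\le l\le J .
\]
Thus $\tau=J-1$, and on $\cG$,
\[
N-m=(B-w_0m)+D+S_1,\qquad S_1:=1_{\cG_1}wm\sum_{l\le J}(U_l-1).
\]
Given Steps 1 and 2, the terms of $S_1$ are i.i.d.\ and centred. Hence (\ref{block}) and (\ref{Jn}) give $\|S_1\|_r\le Cm^{1/2}$. Together with (\ref{D}), this proves the first bound.

\emph{The linear expansion.} On $\cG$, $|B-w_0m|\le m^{2/5}$. Also $\E(A/k)\le m^{3/4}+\E(A1_{\cG_0^c})\le Cm^{3/4}$, so $\|D\|_2\le Cm^{3/8}$. Let $S_2$ be $1_{\cG_1}$ times the sum of $\psi_i$ over the $J$ blocks. By (\ref{block}) and (\ref{Jn}),
\[
\|S_1-S_2\|_2\le C(m^{1/2-1/16}+m^{3/8}).
\]
Let $T_1$ and $T_2$ be the times at which Steps 2 and 3 end. On $\cG$, $S_2=\sum_{T_1<i\le T_2}\psi_i$. We have $\E N\le m$ and $\E(T_2-T_1)\ge(1-2m^{-1/16})m\Pr(\cG)$. Orthogonality of martingale increments gives
\[
\Big\|\sum_{i\le N}\psi_i-\sum_{T_1<i\le T_2}\psi_i\Big\|_2^2
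=\E\psi^2\;\E(N-T_2+T_1)\le Cm^{15/16}.
\]
All these errors are $O(m^{1/2-\gamma})$ in $L^2$. \hfill$\Box$

\medskip\noindent\textbf{Sample size.}
Put $\bar\nu=M\bar m\ge\nu$. By (\ref{topup}),
\[
\rho:=\E\tilde N-\bar\nu=\E\hat\kappa_1+c\,\E N^{-\gamma}.
\]
Lemma \ref{L3} gives $\Pr(N<\bar m/2)\le C/\bar m$. On the complementary event, the error of the empirical moments is at most $2/\bar m$ times the norm of a stopped centred sum. Wald's second identity then gives $\E|\hat\kappa_1-\kappa|\le C\bar m^{-1/2}$. Jensen's inequality and the same tail bound give $\bar m^{-\gamma}\le\E N^{-\gamma}\le C\bar m^{-\gamma}$. Hence
\begin{equation}\label{rho}
(c-C)\bar m^{-\gamma}\le\rho-\kappa\le Cc\,\bar m^{-\gamma}.
\end{equation}
For any fixed $c$, this proves (2), with a constant depending on $c$. Part (3) follows from Lemma \ref{L3}, the bound $0\le\tilde N_j-N_j\le C+c/M$, and $\E\max_j|\xi_j|\le M^{1/r}\|\xi_1\|_r$ for identically distributed $\xi_j$.

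\medskip\noindent\textbf{Reduction of the coverage.}
Condition on all covariates and auxiliary randomization, and fix integers $n_1,\ldots,n_M$. The event $\{\tilde N_j=n_j\text{ for all }j\}$ depends on the responses only through residual sums of squares of subsets of these $\sum_j n_j$ observations. Those sums are unchanged when every $y_{ji}$ is replaced by $y_{ji}+x_{ji}^\top z$. They are therefore functions of the pooled residual vector, which under normality is independent of the pooled least squares estimator. Summing over $(n_j)$, and using $\Psi=0$ at singular matrices, we get
\begin{equation}\label{cover}
\Pr(\beta\in R_{\tilde N})\ge\E\Psi(d^2V/\sigma^2)=\E F(V/\nu)\ge\E F(V/\bar\nu).
\end{equation}

\medskip\noindent\textbf{Coverage when $\bar\nu\ge c^4$.}
Put $\Delta=V/\bar\nu-\Sigma$ and $X=\sum_j\sum_{i\le N_j}\Gamma_{ji}$. Wald's identity gives $\E\Delta=\rho\Sigma/\bar\nu$. Moreover,
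\[
\bar\nu\Delta-X=\sum_j\Big(\tilde N_j-\bar m-\sum_{i\le N_j}\psi_{ji}\Big)\Sigma
+\sum_j\sum_{N_j<i\le\tilde N_j}(x_{ji}x_{ji}^\top-\Sigma).
\]
The scalar terms in the first sum are i.i.d. Their means add to $\rho$, where $|\rho|\le b+c$. By Lemma \ref{L3}, each has standard deviation at most $C\bar m^{1/2-\gamma}+c/M$. The second sum has mean square at most $C(M+c)$. Since $c\le\bar\nu^{1/4}\le\bar\nu^{1/2}\bar m^{-\gamma}$, we obtain
\[
\|\bar\nu\Delta-X\|_2\le C\bar\nu^{1/2}\bar m^{-\gamma}.
\]
Wald's second identity gives $\|X\|_2\le C\bar\nu^{1/2}$ and $\E F''[X,X]=(\bar\nu-Mb)\E F''[\Gamma,\Gamma]$. Therefore
\[
\bar\nu\,\E F''[\Delta,\Delta]=\E F''[\Gamma,\Gamma]+O(\bar m^{-\gamma}).
\]
By Lemma \ref{L3} and (\ref{stopped}), $\|V_j-\E V_j\|_4\le C(\bar m^{1/2}+c/M)$. Summing over the independent machines gives $\|\Delta\|_4\le C\bar\nu^{-1/2}$.

The function $F$ is bounded, and its third derivatives are bounded near $\Sigma$, uniformly under (C1). Its second-order Taylor remainder is thus at most $C|\Delta|^3$ on the whole positive-semidefinite cone. By (\ref{kappa}) and (\ref{rho}),
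\[
\bar\nu\{\E F(V/\bar\nu)-(1-\alpha)\}
=F'[\Sigma](\rho-\kappa)+O(\bar m^{-\gamma})
\ge(cF'[\Sigma]-C)\bar m^{-\gamma}.
\]
By compactness, $F'[\Sigma]$ is bounded away from zero. Hence there is a constant $c_1\ge1$ such that, with $c=c_1$, $\E F(V/\bar\nu)\ge1-\alpha$ whenever $\bar\nu\ge c_1^4$. Increasing $c$, with the same rounding variables, only adds observations and leaves $\bar\nu$ unchanged. Since $F$ is monotone, (1) holds for every $c\ge c_1$ whenever $\bar\nu\ge c_1^4$.

\medskip\noindent\textbf{Coverage when $\bar\nu<c_1^4$.}
Since $N_j\ge2$,
\[
\tilde N_j\ge N_j/2+c/(MN_j)\ge(2c/M)^{1/2},
\]
so $\tilde N\ge l:=\lfloor c^{1/2}\rfloor$ surely. In the single-stream representation of Appendix B, $V\succeq V_{(l)}:=\sum_{i\le l}x_ix_i^\top$. By (\ref{cover}), the coverage is at least $\E F(V_{(l)}/c_1^4)$. Since $\E|V_{(l)}/l-\Sigma|^2\le1/l$, this tends to $1$ as $c\to\infty$, uniformly under (C1). A sufficiently large $c\ge c_1$ therefore gives (1) in all cases. \hfill$\Box$

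\subsection*{D. Proof of Theorem \ref{T3}}

\noindent\textbf{Verification of (C3).}
The variable $\zeta^\top\Sigma^{-1}\zeta$ is the product of a $\chi_p^2$ variable and an independent variable in $[1,1/\lambda_0]$. Its density thus has a negative derivative beyond $z_0=(p-2)^+/\lambda_0$. This proves (C3) for $p\le2$. For any $p$, as $\alpha\to0$ we have $q\to\infty$ and $f'(1)\to0$, uniformly in $\Sigma$. Then $f''<0$ on $(z_0/q,\infty)$, which contains $1$. On $[0,z_0/q]$, eventually $f\le\Pr(\chi^2_p\le z_0)<1-\alpha-f'(1)$. Hence (C3) holds for small $\alpha$.

\medskip
To prove the theorem, suppose that along a sequence $d\to0$ we have $\E N\le\nu+\rho$ for all $\beta$ and all $(\sigma,P)\in\mathcal U$, where $\rho$ is a fixed real number. We show that $\rho\ge\kappa(P_0)$.

\medskip\noindent\textbf{Removing $\beta$.}
Give $\beta$ the prior $N(0,s^2I)$. Given the stopped data, it is normal with precision $V/\sigma^2+s^{-2}I$. Among sets of diameter at most $2d$, a centred normal law gives most mass to the centred ball of radius $d$. Indeed, if $\mathcal K$ is the closed convex hull of such a set, then $(\mathcal K-\mathcal K)/2$ lies in that ball. By log-concavity and symmetry, it has at least the mass of $\mathcal K$. Hence
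\[
1-\alpha\le\E\Psi(d^2V/\sigma^2+d^2s^{-2}I).
\]
If $\lambda_{\min}(S)\le\delta^{1/2}$, then $\Psi(S+\delta I)\le\Pr(\chi_1^2\le\delta+\delta^{1/2})$. Otherwise $\Psi(S+\delta I)\le(1+\delta^{1/2})^{p/2}\Psi(S)$. Thus $\Psi(S+\delta I)-\Psi(S)\to0$ uniformly in $S$ as $\delta\to0$. We can therefore choose $s$, depending only on $d$, so that
\[
\E F(V/\nu)\ge1-\alpha-d^3\quad\text{throughout }\mathcal U.
\]
From now on, regard $\beta$ as auxiliary randomization. Then $N$ is a randomized stopping time for $(x_i,\epsilon_i)$, given by a rule that does not involve $(\sigma,P)$.

\medskip\noindent\textbf{Tightness.}
Put $\mathcal D(S)=1-\alpha+F'[S-\Sigma]-F(S)$. Since $\E V=\Sigma\,\E N$,
\begin{equation}\label{def}
\nu\,\E\mathcal D(V/\nu)\le\rho F'[\Sigma]+\nu d^3 .
\end{equation}
There are $c_0,C>0$ such that, for $\Sigma$ near $\Sigma_0$, $t\ge0$ and $t\Sigma+u\succeq0$,
\begin{equation}\label{coercive}
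\mathcal D(t\Sigma+u)\ge c_0\min\{(t-1)^2,1\}-C|u|^2 .
\end{equation}
For small $|t-1|$ and $|u|$, this follows from Taylor's formula and $f''(1)<0$. For $t$ bounded away from $1$ and sufficiently small $|u|$, use (C3) and compactness when $t$ is bounded, and $F\le1$ when $t$ is large. For $|u|$ bounded away from $0$, use $\mathcal D\ge-C(1+|u|)$.

Take $t=N/\nu$ and $u=\nu^{-1}\sum_{i\le N}(x_ix_i^\top-\Sigma)$. Then
\begin{equation}\label{u}
\nu\,\E|u|^2\le(1+\rho/\nu)\,\E|xx^\top-\Sigma|^2 .
\end{equation}
By (\ref{def})--(\ref{u}), $\E\min\{(N-\nu)^2/\nu,\nu\}$ is bounded at $(\sigma_0,P_0)$. Hence $T_d=(N-\nu_0)/\nu_0^{1/2}$ is tight there, where $\nu_0$ is the value of $\nu$ at $(\sigma_0,P_0)$.

\medskip\noindent\textbf{A limit experiment.}
Let $\ell=(\epsilon^2-\sigma_0^2,\ xx^\top-\Sigma_0)$, with covariance $\Omega$ at $(\sigma_0,P_0)$. At this point $\psi$ and $\Gamma$ are linear functions of $\ell$, which we write as $\psi(\ell)$ and $\Gamma(\ell)$. For fixed $h$, tilt the law of $(x,\epsilon)$ by $\exp(h\cdot\ell/\nu_0^{1/2})$. The error remains centred, normal and independent of $x$, and the tilted parameter lies in $\mathcal U$ for small $d$. Its moments and target satisfy
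\[
\E_h\ell=\nu_0^{-1/2}\Omega h+O(\nu_0^{-1}),\qquad
\nu_h=\nu_0+\nu_0^{1/2}\psi(\Omega h)+O(1).
\]
Put $X_d=\nu_0^{-1/2}\sum_{i\le N}\ell_i$. Along a subsequence, $(T_d,X_d)\Rightarrow(T,X)$ under $h=0$, with $X\sim N(0,\Omega)$ by Anscombe's theorem. The log-likelihood ratio of the stopped data is $h\cdot X_d-h^\top\Omega h/2+o_p(1)$.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), $(T_d,X_d)$ converges under each $h$ to the law with density $\exp(h\cdot X-h^\top\Omega h/2)$ relative to the limit under $h=0$. Under this law $X\sim N(\Omega h,\Omega)$, and the conditional law of $T$ given $X$ does not depend on $h$. With $e=T-\psi(X)$, it follows that under $h$,
\[
\nu_h^{1/2}(V/\nu_h-\Sigma_h)\Rightarrow e\Sigma_0+\Gamma(X-\Omega h).
\]
Jointly, $\nu_h^{1/2}u$ converges to the matrix component of $X-\Omega h$.

Let $\mathcal Q(S)=-F''[S,S]/2$, evaluated at $\Sigma_0$. Apply Fatou's lemma to $\nu_h\{\mathcal D(V/\nu_h)+C|u|^2\}$, which is nonnegative by (\ref{coercive}). By (\ref{u}), the upper limit of $\nu_h\E_h|u|^2$ is at most the second moment of the weak limit of $\nu_h^{1/2}u$. Thus (\ref{def}) yields
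\begin{equation}\label{risk}
\rho F'[\Sigma_0]\ge\E_h\mathcal Q\{e\Sigma_0+\Gamma(X-\Omega h)\}\qquad\text{for every }h.
\end{equation}

\medskip\noindent\textbf{Averaging over $h$.}
Since $\mathcal Q(\Sigma_0)=-f''(1)/2>0$, we have $\mathcal Q(e\Sigma_0+S)\ge-C|S|^2$ for all real $e$. This lower bound justifies averaging (\ref{risk}) over $\Omega h\sim N(0,\lambda\Omega)$. Under this prior,
\[
X-\Omega h=X/(1+\lambda)+v,
\]
where $v\sim N\{0,\lambda\Omega/(1+\lambda)\}$ is independent of $(X,T)$. Also $\E|X|^2=(1+\lambda)\,\mathrm{tr}\,\Omega$. Conditioning on $(X,T)$ gives
\[
\rho F'[\Sigma_0]\ge\E\mathcal Q\Big\{e\Sigma_0+\frac{\Gamma(X)}{1+\lambda}\Big\}+\frac{\lambda}{1+\lambda}\E\mathcal Q\{\Gamma(\ell)\}
\ge-\frac{C}{1+\lambda}+\frac{\lambda}{1+\lambda}\,\kappa(P_0)F'[\Sigma_0].
\]
Letting $\lambda\to\infty$ gives $\rho\ge\kappa(P_0)$. \hfill$\Box$

\section*{References}
\begin{description}\small\itemsep0pt
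\item Albert, A. (1966). Fixed size confidence ellipsoids for linear regression parameters. \emph{Ann. Math. Statist.} 37.
\item Anscombe, F. J. (1952). Large-sample theory of sequential estimation. \emph{Proc. Cambridge Philos. Soc.} 48, 600--607.
\item Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68.
\item Bose, A. and Mukhopadhyay, N. (1995). Sequential interval estimation via replicated piecewise stopping times and accelerated stopping times in a class of two-parameter exponential family of distributions. \emph{Sequential Anal.} 14, 287--305.
\item Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.} 36, 457--462.
\item Gleser, L. J. (1965). On the asymptotic theory of fixed-size sequential confidence bounds for linear regression parameters. \emph{Ann. Math. Statist.} 36.
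\item Gut, A. (2009). \emph{Stopped Random Walks}, 2nd ed. Springer.
\item Hall, P. (1981). Asymptotic theory of triple sampling for sequential estimation of a mean. \emph{Ann. Statist.} 9, 1229--1238.
\item Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. \emph{Ann. Statist.} 43.
\item Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4.
\item Koskela, J., Karvonen, T., {\L}atuszy\'nski, K. and Span\`o, D. (2025). A debiased Bernoulli factory and unbiased estimation of a probability. arXiv:2510.01941.
\item Mukhopadhyay, N. and Sen, P. K. (1993). Replicated piecewise stopping numbers and sequential analysis. \emph{Sequential Anal.} 12.
\item Shah, S. and Cameron, P. (2026). The price of local stopping in distributed mean estimation. arXiv:2612.08471.
\item Simons, G. (1968). On the cost of not knowing the variance when making a fixed-width confidence interval for the mean. \emph{Ann. Math. Statist.} 39, 1946--1952.
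\item Stein, C. and Wald, A. (1947). Sequential confidence intervals for the mean of a normal distribution with known variance. \emph{Ann. Math. Statist.} 18, 427--433.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wang, Z. and Chang, Y.-c. I. (2018). Distributed sequential method for analyzing massive data. arXiv:1812.09424.
\item Wang, Z., Zhang, X. and Chang, Y.-c. I. (2023). Distributed sequential federated learning. arXiv:2302.00107.
\item Woodroofe, M. (1977). Second order approximations for sequential point and interval estimation. \emph{Ann. Statist.} 5, 984--995.
\item Woodroofe, M. (1986). Asymptotic optimality in sequential interval estimation. \emph{Adv. in Appl. Math.} 7.
\end{description}

\end{document}
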